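# Consistency Criteria and Convergence Rates for the Generalized Condensed Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Chou, Kuo, and Chang showed that the generalized condensed nearest neighbor rule (GCNN) is consistent for bounded Euclidean data whose classes are a positive distance apart. We replace these sufficient conditions by exact ones. We assume independent, identically distributed samples, finitely many labels, uniform breaking of distance ties, and that no atom carries two labels. In a separable metric space of σ-finite Nagata dimension, GCNN is consistent if and only if, at almost every point, all possible labels are equally likely. It is then strongly consistent, with an exponential tail whose exponent cannot be improved in general. Among complete separable spaces, the σ-finite dimensional ones are exactly those in which GCNN is consistent for every noiseless distribution. We also obtain rates for noiseless distributions in spaces of finite global Nagata dimension. If the full nearest neighbor rule has expected error $O(n^{-\lambda})$, then GCNN has expected error $O(n^{-\lambda/(\lambda+2)}\ln n)$. The exponent $\lambda/(\lambda+2)$ is optimal, already in the plane.

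## 1. Introduction

A condensing method reduces a training set to a subset of prototypes that still classifies every training sample correctly (Devroye et al. [1], chapter 19). The first such method was the condensed nearest neighbor rule, or CNN (Hart [2]). GCNN (Chou et al. [3]) strengthens its absorption criterion by a margin. The main theorem of [3] states that GCNN is consistent if the samples lie in a bounded Euclidean set and samples with different labels stay a positive distance apart. These conditions bound the number of prototypes independently of the sample size, but they fail as soon as two classes touch.

Related work falls into three groups. The first concerns methods close to GCNN. Chang et al. [4] gave sufficient conditions for the consistency of adaptive prototype algorithms. Christiansen [5] and Flores-Velazco and Mount [6] bounded the sizes of condensed sets. Gottlieb et al. [7] proved the consistency of a weighted condensing rule for atomless distributions with noiseless, countably piecewise continuous labels. The second group relabels prototypes by majority vote. Such rules can be universally consistent in all separable metric spaces (Hanneke et al. [8], Györfi and Weiss [9]), but they give up zero training error, and these results do not cover GCNN. The third group concerns the full 1-NN rule. Pestov [10] proved that it is consistent for all noiseless distributions on a complete separable space exactly when the space has σ-finite Nagata dimension. Neither direction passes automatically to GCNN, which may discard both helpful and harmful neighbors.

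In this paper, we analyze GCNN itself, for every value of its margin parameter, under the standing assumptions of Section 2. We obtain four results.

- First, in separable σ-finite dimensional spaces, we identify all distributions for which GCNN is consistent. For these, its excess error reaches $t$ with probability at most $(1-t+o(1))^n$.
- Second, in every other complete separable space, GCNN fails for some noiseless distribution.
- Third, for noiseless distributions in finite global dimension, we bound the error of GCNN at finite sample sizes by that of the full 1-NN rule. No density, smoothness, or tail assumption is needed.
- Fourth, a planar example with unbounded support shows that the resulting rate exponent is optimal.

The main tool is a local compression bound. The bounds for sample compression (Littlestone and Warmuth [11]) and stable compression (Bousquet et al. [12], Hanneke and Kontorovich [13]) are useful when the whole prototype set is small. Ours counts only the prototypes inside a cover of the error region.

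Section 2 describes GCNN and its stability. Section 3 contains the two characterizations of consistency, and Section 4 the rates. Section 5 concludes.

## 2. The GCNN Algorithm

Let $(\Omega,d)$ be a separable metric space, and let $B(x,r)$ denote a closed ball. The samples $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ in $\Omega\times\Lambda$, where $\Lambda$ is a finite set of at least two labels. We write $\mu$ for the law of $X$, put $p_y(x)=\Pr\{Y=y\mid X=x\}$, and denote the Bayes risk by $L^*$. The distribution is *noiseless* if $L^*=0$.

Following [3], two samples are *homogeneous* if their labels agree and *heterogeneous* if they differ. Let $\delta_n$ be the least distance between heterogeneous samples. We assume throughout that no atom of $\mu$ carries two labels, so that $\delta_n>0$ almost surely. Without this assumption GCNN need not terminate. It holds whenever the distribution is noiseless or $\mu$ is atomless.

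Fix $\rho\in[0,1)$. A sample $x$ with nearest homogeneous prototype $p$ and nearest heterogeneous prototype $q$ is *absorbed* if

$$d(x,q)-d(x,p)>\rho\delta_n. \tag{1}$$

If only one label occurs, all samples count as absorbed. GCNN runs as follows, with all choices uniform.

S1 *Initiation*: Choose one sample of each observed label as a prototype.

S2 *Absorption Check*: Find the unabsorbed samples, and stop if there are none.

S3 *Prototype Augmentation*: For each label occurring among those samples, make one of them with that label a prototype. Return to S2.

Prototypes satisfy (1), so the process stops. The classifier $g_n$ gives $x$ the label of a uniformly chosen nearest prototype. Its error $L(g_n)$ is the probability that $g_n(X)\ne Y$, given the samples and prototypes. *Consistency* means that $L(g_n)\to L^*$ in probability.

Our positive results use only two properties of GCNN. To state them, attach to the samples independent, identically distributed, atomless random marks, independent of the data. A *selection rule* maps a finite set $S$ of marked samples to a nonempty set of prototypes $U=U(S)\subseteq S$. All rules and sample-dependent sets are understood to be jointly measurable.

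The rule is *stable* if, almost surely, there is a set $K(S)$ of at most two samples such that

$$U(T)=U(S)\quad\text{whenever}\quad U(S)\cup K(S)\subseteq T\subseteq S. \tag{2}$$

This is a version of the stability notion of [12, 13]. A stable rule is *admissible* if, almost surely, all nearest prototypes of each sample have that sample's label.

**Lemma 1.** GCNN is admissible for every $\rho\in[0,1)$.

*Proof.* The condition on labels follows from (1). Let the mark of sample $i$ be a sequence $(\xi_{i0},\xi_{i1},\dots)$ of independent uniform variables. Regard S1 as round 0. In round $t$, choose for each label the eligible sample with the least $\xi_{it}$. Eligibility does not depend on these coordinates, so the choices are uniform.

Let $K(S)$ be a closest heterogeneous pair, if there is one. A set $T$ as in (2) has the same observed labels and the same least heterogeneous distance as $S$. Suppose that the two runs begin a round with the same prototypes. The eligible samples of $T$ are then the eligible samples of $S$ that lie in $T$, and they include those chosen from $S$. By induction, the runs coincide. ∎

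The rule $U(S)=S$ is also admissible. So is Hart's cyclic scan in the order of the marks, with criterion (1) for $\rho=0$, because deleting samples that are never added does not change the run.

## 3. Consistency of GCNN

A *star* consists of a *hub* $z$ and *tips* $x_1,\dots,x_N$ such that

$$d(x_i,x_j)>\max\{d(x_i,z),d(x_j,z)\}\qquad(i\ne j).$$

Its radius is $\max_i d(x_i,z)$. For an integer $\beta\ge1$ and $0<s\le\infty$, call $Q\subseteq\Omega$ a *$(\beta,s)$-set* if every star of radius less than $s$, with tips in $Q$ and hub in $\Omega$, has at most $\beta$ tips. This says that $Q$ has Nagata dimension at most $\beta-1$ in $\Omega$ on the scale $s$.

The space is *σ-finite dimensional* if it is a countable union of such sets, with $\beta$ and $s$ allowed to vary (Preiss [14]). It has *finite global dimension* if it is itself a $(\beta,\infty)$-set. The next lemma collects standard facts; see [10] for background.

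**Lemma 2.**

1. A finite family of closed balls with centers in a $(\beta,s)$-set and radii less than $s$ has a subfamily that covers all the centers, in which no ball contains the center of another and no point lies in more than $\beta$ balls.
2. If $\Omega$ is σ-finite dimensional, it contains closed $(\beta,s)$-sets, for suitable $\beta$ and $s$, with mass arbitrarily close to 1.
3. A normed space of finite dimension $\nu$ is a $(3^\nu,\infty)$-set.

*Proof.* (1) Repeatedly choose a largest ball whose center is not yet covered. No chosen ball contains the center of another. The centers of the chosen balls containing a point $z$ therefore form a star with hub $z$.

(2) Stars are defined by strict inequalities, so the closure of a $(\beta,s)$-set is a $(\beta,s)$-set. The union of a $(\beta,s)$-set and a $(\beta',s')$-set is a $(\beta+\beta',\min\{s,s'\})$-set.

(3) Put the hub at 0. Two tips with $\|x\|\ge\|x'\|$ satisfy

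$$\|x\|<\|x-x'\|\le\|x\|-\|x'\|+\|x'\|\,\Big\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big\|.$$

Their unit vectors are thus more than 1 apart, and a volume comparison gives the bound. ∎

Now fix a stable rule. Let $W=W(U)\subseteq\Omega$ be a region, determined by the labeled prototypes, that almost surely contains no discarded sample. Given a nonrandom Borel function $\tau:\Omega\to[0,\infty)$, put

$$B_x=B\big(x,\min\{d(x,U),\tau(x)\}\big).$$

A set $A\subseteq W$ is *$k$-coverable* if every finite $F\subseteq A$ is covered by at most $k$ balls $B_x$, $x\in F$, whose union contains at most $k$ prototypes. The following lemma combines the union bound of [11] with the classical device of a ghost sample [1]. Stability lets us ignore all prototypes outside the cover.

**Lemma 3.** Let $1\le k\le n/6$ be an integer and $\psi=(k/n)\ln(en/k)$. If a sample-dependent set $A\subseteq W$ is almost surely $k$-coverable, then for $0<a<1$,

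$$\Pr\{\mu(A)>a+2\psi\}\le 2e^{4n\psi}(1-a)^{n-3k}.$$

*Proof.* Draw independent ghost points $X'_1,\dots,X'_n$ from $\mu$. For an index set $J$ with $|J|\le k$, let $V_J=\bigcup_{j\in J}B_{X'_j}$. There are at most $e^{n\psi}$ such sets $J$.

Condition on $S$. The probability that, for some $J$, the set $A\setminus V_J$ has mass greater than $2\psi$ but contains no ghost point is at most

$$e^{n\psi}e^{-2\psi(n-k)}\le e^{-2n\psi/3}<1/2,$$

since $n\psi>2$. By coverability, some $V_J$ contains all ghost points in $A$ and at most $k$ prototypes. Hence the probability in the lemma is at most twice that of the event

$$\text{some }V_J\text{ contains at most }k\text{ prototypes and satisfies }\mu(W\cap V_J)>a. \tag{3}$$

Consider triples of index sets $(I,I',J)$ with $|I|,|J|\le k$ and $|I'|\le2$. Their number is at most $n^2e^{2n\psi}\le e^{4n\psi}$. For each triple, put $X_I=\{X_i:i\in I\}$ and

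$$V=\bigcup_{j\in J}B\big(X'_j,\min\{d(X'_j,X_I),\tau(X'_j)\}\big),$$

where $d(x,\emptyset)=\infty$. Let $T$ consist of the samples indexed by $I\cup I'$ and all samples outside $V$. Put $W_T=W(U(T))$, or $W_T=\emptyset$ if $T$ is empty. Call the triple *bad* if $\mu(W_T\cap V)>a$ and no sample of $S\setminus T$ lies in $W_T$.

Suppose that (3) holds for $J$. Let $I$ index the prototypes in $V_J$, and let $I'$ index $K(S)$. If $j\in J$ and $d(X'_j,U)\le\tau(X'_j)$, then $I$ includes a nearest prototype of $X'_j$. Otherwise, both definitions give the ball at $X'_j$ the radius $\tau(X'_j)$. Thus $V=V_J$. It follows that $T\supseteq U(S)\cup K(S)$, so $W_T=W$ by (2). The samples of $S\setminus T$ are discarded and hence avoid $W$. The triple is therefore bad.

It remains to bound the probability that a fixed triple is bad. Condition on the ghost points and the samples indexed by $I\cup I'$. This fixes $V$, and we may assume $\mu(V)>a$. There are $n'\ge n-3k$ other samples, and the number $N$ of them in $V$ is binomial with parameters $n'$ and $\mu(V)$.

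Condition further on which of them lie in $V$, and on the values and marks of those outside. This fixes $W_T$, while the $N$ remaining locations are independent with law $\mu(\cdot\mid V)$. The triple is thus bad with probability at most

$$\mathbb E\,(1-a/\mu(V))^N=(1-a)^{n'}.$$

Summing over the triples completes the proof. ∎

**Lemma 4.** Let $\Omega$ be σ-finite dimensional, let the stable rule and $W$ be as above, and let $a,\alpha\in(0,1)$. There is $\varepsilon>0$ with the following property. For any constant $\tau>0$ and any sample-dependent set $H\subseteq S$, let $A$ be the set of $x\in W$ such that $d(x,U)>\tau$ or more than a fraction $\alpha$ of the nearest prototypes of $x$ belong to $H$. Then, for all large $n$,

$$\Pr\{|H|\le\varepsilon n,\ \mu(A)>a+2\alpha\}\le[(1+\alpha)(1-a)]^n.$$

*Proof.* Take a closed $(\beta,s)$-set $Q$ with $\mu(Q)>1-\alpha/2$. Choose $\theta\in(0,1/6)$ so small that $\psi_0=\theta\ln(e/\theta)$ satisfies

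$$2\psi_0<\alpha,\qquad e^{4\psi_0}(1-a)^{-3\theta}<1+\alpha,$$

and put $\varepsilon=\alpha\theta/\beta$. Decreasing $\tau$ enlarges $A$, so we may assume $\tau<s$. By separability, a finite number $M$ of balls of radius $\tau/2$ cover a Borel set $Q'\subseteq Q$ with $\mu(Q')>1-\alpha$.

Suppose that $|H|\le\varepsilon n$. Apply Lemma 2(1) to the balls $B_x$ centered at a finite subset of $A\cap Q'$. The chosen balls with $d(x,U)>\tau$ contain no prototypes. Their centers are more than $\tau$ apart, so there are at most $M$ of them.

In each other chosen ball, the prototypes are exactly the nearest prototypes of its center, and more than a fraction $\alpha$ of them lie in $H$. The prototype counts of these balls therefore sum to at most $\beta|H|/\alpha\le\theta n$. Each count is at least 1, so there are at most $\theta n$ such balls.

Thus $A\cap Q'$ is $k$-coverable for $k=M+\lceil\theta n\rceil$. Apply Lemma 3 to this set, replacing it by $\emptyset$ when $|H|>\varepsilon n$. Since $k/n\to\theta$, and $\mu(A)>a+2\alpha$ implies $\mu(A\cap Q')>a+\alpha$, the claim follows. ∎

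Call a label $y$ *possible* at $x$ if $p_y(x)>0$. The distribution is *flat* if, for $\mu$-almost every $x$, all labels possible at $x$ are equally likely. Every noiseless distribution is flat.

**Theorem 1.** Let $\Omega$ be separable and σ-finite dimensional, and suppose that no atom carries two labels. For GCNN with any $\rho\in[0,1)$, and more generally for any admissible rule, the following are equivalent.

(a) The rule is consistent.

(b) The distribution is flat.

(c) For every $t\in(0,1)$,

$$\limsup_{n\to\infty}\ \Pr\{L(g_n)\ge L^*+t\}^{1/n}\le1-t. \tag{4}$$

When these hold, $L(g_n)\to L^*$ almost surely.

*Proof.* By the Borel–Cantelli lemma, (c) implies almost sure convergence, and hence (a).

*(b) implies (c).* Let $\varphi(x)$ be the fraction of the nearest prototypes of $x$ whose labels are impossible at $x$. By flatness, $L(g_n)-L^*\le\int\varphi\,d\mu$. By admissibility, $W=\{\varphi>0\}$ almost surely contains no sample.

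Fix $0<\alpha<t/4$, put $a=t-4\alpha$, and take $\varepsilon$ from Lemma 4. Choose $\gamma\in(0,\alpha)$ with $2\gamma^\varepsilon\le1-a$.

Partition $\Omega$ into finitely many Borel parts according to the set of possible labels. By inner regularity, the parts have closed subsets of total mass greater than $1-\gamma$. In each of these subsets, retain the points at distance greater than $\tau$ from all the other subsets. For small $\tau>0$, the complement $D$ of the retained points has mass at most $\gamma$. Let $H$ be the set of samples in $D$. Then

$$\Pr\{|H|>\varepsilon n\}\le2^n\gamma^{\varepsilon n}\le(1-a)^n.$$

Let $A$ be as in Lemma 4, and let $x\in W\setminus(A\cup D)$. The nearest prototypes of $x$ are within distance $\tau$. Those outside $H$ lie in the same part as $x$, so their labels are possible at $x$. Hence $\varphi(x)\le\alpha$. Consequently,

$$L(g_n)-L^*\le\mu(A)+\gamma+\alpha,$$

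which is less than $t$ if $\mu(A)\le a+2\alpha$. By Lemma 4, the left side of (4) is at most $(1+\alpha)(1-t+4\alpha)$. Let $\alpha\to0$.

*(a) implies (b).* Suppose that the rule is consistent but the distribution is not flat. There are a label $y$, a number $\eta>0$, and a closed set $G$ of positive mass on which $\eta\le p_y\le\max_{y'}p_{y'}-\eta$. Then

$$q_n:=\Pr\{X\in G,\ g_n(X)=y\}\le(\mathbb E L(g_n)-L^*)/\eta\to0.$$

Let $H_1$ be the set of discarded samples in $G$ with label $y$. If a member of $H_1\setminus K(S)$ is deleted, the prototypes do not change and still assign it the label $y$. Summing over the samples gives $\mathbb E|H_1|\le2+nq_{n-1}=o(n)$.

Fix $\alpha\in(0,1)$. Apply Lemma 4 to the rule that keeps every sample, with $W=\Omega$ and $a=\alpha$, to obtain $\varepsilon$. Choose $\tau>0$ so that $\{x:0<d(x,G)\le\tau\}$ has mass less than $\varepsilon/2$. Let $H$ consist of $H_1$ and the samples in this set. Then $|H|\le\varepsilon n$ with probability tending to 1.

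Let $Z$ be a uniformly chosen nearest *sample* of $X$. Lemma 4 gives

$$\Pr\{d(X,Z)>\tau\ \text{ or }\ Z\in H\}\le4\alpha+o(1).$$

Hence $\Pr\{X\in G,\ Z\in G\}\ge\mu(G)-4\alpha-o(1)$. The choice of $Z$ does not use the labels, so given this event, $Z$ has label $y$ with probability at least $\eta$. Excluding the case $Z\in H_1$, we obtain

$$\Pr\{X\in G,\ Z\text{ is a prototype of the original rule with label }y\}\ge\eta\mu(G)-8\alpha-o(1).$$

If some nearest sample is a prototype, then the nearest prototypes form a subset of the nearest samples. The left side is therefore at most $q_n$. For small $\alpha$, this contradicts $q_n\to0$. ∎

The conditions of [3] force a noiseless distribution, so Theorem 1 and Lemma 2(3) contain the theorem of [3]. The bound (4) is attained by every noiseless distribution with a class of probability $t$. That class is absent from the sample with probability $(1-t)^n$, and the error is then at least $t$.

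We next show that the dimension condition is necessary. The tree of stars used below follows Pestov [10], who extended a construction of Preiss. The additional task here is to prove that GCNN actually selects the hubs.

**Theorem 2.** Let $\Omega$ be complete and separable, and let $\rho\in[0,1)$. GCNN is consistent for every noiseless distribution on $\Omega$ if and only if $\Omega$ is σ-finite dimensional. If it is not, there are a noiseless two-label distribution and sizes $n_k\to\infty$ with

$$\Pr\{L(g_{n_k})\ge1/4\}\ge1/2.$$

*Proof.* Sufficiency follows from Theorem 1. Suppose that $\Omega$ is not σ-finite dimensional.

Let $O$ be the union of all open sets that are countable unions of $(\beta,s)$-sets. By the Lindelöf property, $O$ is itself such a union, so $F=\Omega\setminus O$ is nonempty. If an open set met $F$ in a nonempty $(\beta,s)$-set, it would be such a union and would lie in $O$, which is impossible. Hence every neighborhood of a point of $F$ contains stars with arbitrarily many tips in $F$.

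*The distribution.* We build a tree with $M_k$ nodes at level $k$. Each node $v$ at that level has a ball $D_v=B(x_v,r_k)$ with $x_v\in F$. Start with a single root, $r_0=1$, and $t_0=1/2$.

Given level $k$ and $t_k$, choose $n_k$ larger than all earlier sizes and with the following property. For any $2\sum_{j\le k}M_j$ events, each of probability at least $t_k/M_k$, all their counts in $n_k$ trials are within a factor of 2 of their means with probability at least $0.9$. Chebyshev's inequality permits this choice. Put

$$t_{k+1}=\min\{1/(10n_k),\ 2^{-k-5}t_k/M_k\}.$$

For each node $v$ at level $k$, choose a star inside $B(x_v,r_k/2)$ with hub $z_v$ and $2n_k$ tips in $F$. These tips are the centers $x_w$ of the children $w$ of $v$. Choose $0<r_{k+1}\le r_k/2$ so that, for all these nodes and all their distinct children,

$$d(x_w,x_{w'})>d(x_w,z_v)+10r_{k+1}. \tag{5}$$

By completeness, each infinite branch determines a limit point. Give these points label 1 and total mass $1/2$, divided equally among the children at every node. Give each hub at level $k$ label 0 and mass $(t_k-t_{k+1})/M_k$. Let $\Gamma$ be the set of all hubs and limit points.

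By (5) and the triangle inequality, sibling balls at level $j$ are more than $8r_j$ from one another and from their parent's hub. In particular, no hub is a branch limit, and the distribution is noiseless. A ball at level $j$ has mass $t_j/M_j$ with label 0. Moreover:

(P1) A ball $D_v$ at level $j$ has diameter at most $2r_j$ and is more than $8r_j$ from $\Gamma\setminus D_v$.

(P2) If $w$ is a child of a node $v$ at level $j$, then $d(x,x')>d(x,z_v)+7r_{j+1}$ for all $x\in D_w$ and $x'\in\Gamma\setminus(D_w\cup\{z_v\})$.

Property (P2) follows from (5) if $x'$ lies in a sibling ball, and from (P1) if $x'\notin D_v$.

*The sample.* Let $n=n_k$. With probability at least $0.8$, no hub of level greater than $k$ is sampled, and the count of each label in each ball of level at most $k$ is within a factor of 2 of its mean. Fix such a sample. All these balls contain both labels, so $\delta_n\le2r_k$.

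For a node $v$ of level $j\le k$, let $\pi_v$ be the fraction of the 0-samples in $D_v$ that are not at $z_v$. If $j=k$, then $\pi_v=0$. If $j<k$, then $\pi_v\le4t_{j+1}/t_j\le2^{-j-3}/M_j$. Thus every such $z_v$ is sampled, and $\sum_v\pi_v\le1/4$.

*The run.* Consider the following property, which holds before S1.

(I) For each node $v$ of level at most $k$, if $D_v$ contains a 0-prototype, then $z_v$ is a prototype.

Suppose that (I) holds at the start of a round, that $D_v$ has no 0-prototype, and that some 0-sample in $D_v$ is eligible. We claim that all samples at $z_v$ are eligible. This is clear in S1. In a later round, let $u$ be the deepest node, among $v$ and its ancestors, whose ball contains a prototype.

If $z_u$ were a prototype, then $u\ne v$, and the child ball of $u$ containing $D_v$ would have no prototype. By (P2) and $\delta_n\le2r_k$, all 0-samples in $D_v$ would be absorbed, a contradiction. So $z_u$ is not a prototype, and by (I), all prototypes in $D_u$ have label 1. By (P1), the samples at $z_v$ are unabsorbed. This proves the claim.

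Each round chooses at most one 0-sample, uniformly among those eligible. Given that (I) has held so far and that the current choice is the first 0-prototype in $D_v$, this choice misses $z_v$ with probability at most $\pi_v$. Hence (I) holds throughout with probability at least $3/4$.

*The error.* Suppose that (I) holds at termination. Then the root hub is a prototype. Let $z_v$ be a prototype, and let $w$ be a child of $v$ of level at most $k$. Since the 1-samples in $D_w$ are absorbed, (P2) shows that $D_w$ contains a prototype. Since $z_w$ is absorbed, (P1) shows that $D_w$ contains a 0-prototype. By (I), $z_w$ is a prototype.

By induction, all hubs at level $k$ are prototypes. At least half of the balls at level $k+1$ contain no sample, and by (P2) they are classified entirely as 0. Therefore $L(g_n)\ge1/4$ with probability at least $0.8\cdot3/4>1/2$. ∎

## 4. Convergence Rates of GCNN

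The experiments in [3] compare the accuracy of GCNN with that of nearest neighbor classification on the full dataset. We now give a theoretical comparison. Let $R_m$ be the expected error of the full 1-NN rule on $m$ samples, with uniform tie-breaking.

**Theorem 3.** Let the separable space $\Omega$ be a $(\beta,\infty)$-set, and let the distribution be noiseless. For GCNN with any $\rho\in[0,1)$, and more generally for any admissible rule, all integers $m$ with $2\le m\le n/(6\beta)$ satisfy

$$\mathbb E L(g_n)\le\frac{5n}{m}R_m+\frac{12\beta m}{n}\ln\frac{en}{\beta m}. \tag{6}$$

In particular, if $R_m=O(m^{-\lambda})$ for some $\lambda>0$, then

$$\mathbb E L(g_n)=O\big(n^{-\lambda/(\lambda+2)}(\ln n)^{(\lambda+1)/(\lambda+2)}\big). \tag{7}$$

*Proof.* Let $\varphi$ and $W=\{\varphi>0\}$ be as in the proof of Theorem 1, so that $L(g_n)=\int\varphi\,d\mu$. Put

$$\tau(x)=\min\{r\ge0:\mu(B(x,r))\ge1/m\}.$$

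This function is Borel, since its sublevel sets are closed. Let $O_x$ and $C_x$ be the open and closed balls of radius $\tau(x)$ about $x$, with masses $o_x\le1/m\le c_x$.

Let $A$ be the set of $x\in W$ such that $O_x$ contains no prototype and $C_x$ contains fewer than $mc_x$ prototypes. For $x\in A$, we have $B_x=C_x$. Any subfamily of these balls supplied by Lemma 2(1) satisfies $\sum c_x\le\beta$. It therefore has at most $\beta m$ balls and contains at most $\beta m$ prototypes. Lemma 3, with $k=\beta m$, gives

$$\mathbb E\mu(A)\le2\psi+\int_0^\infty\min\{1,2e^{4n\psi-an/2}\}\,da=10\psi+\frac{2+2\ln2}{n}\le12\psi.$$

This is the second term of (6).

Now fix $x$, and call a point *wrong* if its label differs from that of $x$. Let $u_x$ and $v_x$ be the masses of the wrong points in $O_x$ and in $C_x\setminus O_x$, respectively.

Suppose that $x\in W\setminus A$. If $O_x$ contains a prototype, it contains all nearest prototypes of $x$, and hence a wrong sample. Otherwise, $x$ has at least $mc_x$ nearest prototypes, all in $C_x\setminus O_x$. In that case, $\varphi(x)$ is at most the number of wrong samples there divided by $mc_x$. Taking expectations,

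$$\mathbb E[\varphi(x)\mathbf 1_{\{x\notin A\}}]\le nu_x+\frac{nv_x}{mc_x}. \tag{8}$$

The full rule on $m$ samples errs at $x$ in each of two disjoint cases. In the first, $O_x$ contains exactly one sample, which is wrong. This has probability $mu_x(1-o_x)^{m-1}\ge mu_x/e$. In the second, $O_x$ contains no sample, $C_x$ contains one or more, and the chosen one is wrong. If $v_x>0$, this has probability

$$v_x\frac{(1-o_x)^m-(1-c_x)^m}{c_x-o_x}
=v_x\sum_{i=0}^{m-1}(1-o_x)^{m-1-i}(1-c_x)^i
\ge\frac{v_x(1-e^{-1})}{e\,c_x}\ge\frac{v_x}{5c_x}.$$

Thus $5R_m\ge\int(mu_x+v_x/c_x)\,d\mu$, and integrating (8) gives the first term of (6). For (7), take $m=\lceil(n^2/\ln n)^{1/(\lambda+2)}\rceil$. ∎

The loss from $\lambda$ to $\lambda/(\lambda+2)$ does occur for GCNN. Our example uses geometrically spaced points with alternating labels, a familiar obstacle for online nearest neighbor rules (see Dasgupta and So [15]). We interleave them with heavier points that protect the full rule but are discarded by GCNN.

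**Theorem 4.** Let $\lambda>0$ and $\lambda'>\lambda/(\lambda+2)$. There is a noiseless two-label distribution in the Euclidean plane, with unbounded support and classes separated by a strip of width 2, for which $R_m=O(m^{-\lambda})$ and the following holds. For some $c>0$, GCNN with any $\rho\in[0,1)$ satisfies

$$\mathbb E L(g_n)\ge c\,n^{-\lambda'}\quad\text{for all large }n.$$

*Proof.* For $u>1$, put $v=(1+u(\lambda+1))/2$. As $u\downarrow1$, we have $v\to1+\lambda/2$. We can therefore fix $u$ with $v>u$ and $1-1/v\le\lambda'$. For $j\ge0$, place atoms at

$$a_j^\pm=\pm20^{2j}(1,0),\qquad b_j=20^{2j+1}\big((-1)^j\tfrac35,\tfrac45\big).$$

Each *axis atom* $a_j^\pm$ has mass $h_j=\kappa(j+1)^{-u}$, and $b_j$ has mass $w_j=\kappa(j+1)^{-v}$, where $\kappa$ is the normalizing constant. The label is the sign of the first coordinate.

*Nearest atoms.* Say that an atom $x$ *sees* an atom $z$ if $\|z\|<\|x\|$ and $\langle x,z\rangle>0$. In that case, $\|z\|\le\|x\|/20$ and the cosine of their angle is at least $7/25$. Hence

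$$-2\|x\|\|z\|\le\|x-z\|^2-\|x\|^2\le-\tfrac12\|x\|\|z\|. \tag{9}$$

Every other atom $z\ne x$ has $\langle x,z\rangle\le0$ or $\|z\|\ge20\|x\|$, so $\|x-z\|>\|x\|$. The norms of distinct atoms seen by $x$ differ by a factor of at least 20. Thus, if a set omits $x$ but contains an atom seen by $x$, its nearest member to $x$ is the seen atom of largest norm.

An axis atom sees only atoms of its own label. The atom $b_j$ sees all $b_i$ with $i<j$, and the axis atoms of its own label with index at most $j$.

*The full rule.* Let $m\ge2$, and suppose that both $a_0^\pm$ are sampled. An error can then occur only at some $b_j$ whose nearest sample is some $b_i$ with $i<j$. This requires that $b_i$ be sampled, and that the axis atoms with the label of $b_j$ and indices $i+1,\dots,j$ be absent. With $H_{ij}=h_{i+1}+\dots+h_j$, this has probability at most $mw_i(1-H_{ij})^{m-1}\le mw_ie^{-mH_{ij}/2}$.

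For $j>i$, we have $w_j\le(w_i/h_i)h_j$ and $H_{ij}\ge h_{i+1}$. Also,

$$\sum_{j>i}h_je^{-mH_{ij}/4}\le\int_0^\infty e^{-ms/4}\,ds=\frac4m.$$

Consequently,

$$R_m\le2(1-h_0)^m+4\sum_{i\ge0}\frac{w_i^2}{h_i}e^{-mh_{i+1}/4},
\qquad\frac{w_i^2}{h_i}=\kappa(i+1)^{-1-u\lambda}.$$

The terms with $i+1>m^{1/u}$ sum to $O(m^{-\lambda})$. Each of the others is $O(m^{-\lambda-1/u})$, because $s^{\lambda+1/u}e^{-s}$ is bounded for $s>0$. Hence $R_m=O(m^{-\lambda})$.

*GCNN.* Except with exponentially small probability, both $a_0^\pm$ are sampled, and $b_0$ and $b_1$ each occur at least half as often as expected. Given such a sample, $\delta_n=2$, and S1 chooses $b_0$ and $b_1$ with probability at least $w_0w_1/4$. Suppose that it does.

An axis atom $x$ of index at least 2 sees the homogeneous prototype $z\in\{b_0,b_1\}$. By (9), $\|x-z\|\le\|x\|-\|z\|/4\le\|x\|-5$. Every heterogeneous atom is farther than $\|x\|$ from $x$. So $x$ satisfies (1) throughout the run and is never selected. The remaining axis atoms have smaller norms than $b_1$.

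It follows that if $j\ge2$ and $b_j$ is not a prototype, its nearest prototype is the prototype $b_i$ with the largest $i<j$. This is also the nearest prototype of $b_{j-1}$. Since $b_{j-1}$ and $b_j$ have opposite labels, $b_j$ is misclassified whenever $b_{j-1}$ is sampled and $b_j$ is not.

The latter event has probability at least $nw_{j-1}(1-w_{j-1}-w_j)^{n-1}$. For large $n$, this is bounded below by a positive constant over the range $n^{1/v}\le j\le2n^{1/v}$. The atoms $b_j$ in this range have total mass of order $n^{1/v-1}$. Therefore, for some $c_1,c_2>0$,

$$\mathbb E L(g_n)\ge\frac{w_0w_1}{4}\big(c_1n^{1/v-1}-O(e^{-c_2n})\big).$$

Since $1-1/v\le\lambda'$, the theorem follows. ∎

## 5. Conclusion

For independent samples with no atom carrying two labels, the consistency of GCNN depends on dimension and on the label probabilities, and requires neither boundedness nor separation. In separable σ-finite dimensional spaces, GCNN is consistent exactly for flat distributions. In every other complete separable space, it fails for some noiseless distribution. For noiseless data in finite global dimension, condensing can reduce a nearest neighbor rate exponent $\lambda$ to values arbitrarily close to $\lambda/(\lambda+2)$, but not below it. We have not determined whether the logarithmic factor in (7) is necessary. Our results also do not cover variants whose selection step is unstable.
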